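# Manifolds on Which Constrained Hamiltonian Monte Carlo Conserves Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Hamiltonian Monte Carlo corrects the energy error of the RATTLE integrator with a Metropolis test. Part of this error is caused by the manifold alone, and we ask when that part vanishes. We take a constant mass matrix and a connected manifold whose second fundamental form is everywhere *reduced*, an algebraic condition that is generic at a point when the dimension exceeds the codimension. We then prove a dichotomy. Either the manifold is an open piece of a product of a Euclidean space, weighted Stiefel manifolds and Clifford manifolds, and force-free RATTLE conserves energy at every step size $h$; or no target, guidance potential or fixed number of steps makes the error $o(h^3)$. The same list characterizes exact conservation on projectively normal complete intersections of any codimension. We also show that on any compact connected manifold, the one-step sampler can conserve energy exactly only if its target is uniform.

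## 1 Introduction

Brubaker, Salzmann and Urtasun [3] introduced Constrained Hamiltonian Monte Carlo (CHMC), a family of samplers for distributions on submanifolds of $\mathbb R^n$. Its simplest member, Constrained Metropolis, takes one force-free step of the RATTLE integrator [1]. In Euclidean space such a step conserves kinetic energy, so the acceptance ratio is $\pi(y)/\pi(x)$. On a curved manifold the kinetic energy usually changes, and proposals are rejected even when the target is uniform.

There are exceptions. On a sphere the kinetic term cancels (see, *e.g.*, [16]). With the identity mass matrix it cancels on three of the four manifolds used in [3]: affine subspaces, spheres, and the orthonormal factors of collaborative filtering. It does not cancel on the fourth, the human skeleton. What distinguishes the first three, and which other manifolds behave like them?

The cancellation says that every chord meets the manifold at the same angle at both ends. Boas [2] showed that the only hypersurfaces with this property are pieces of hyperplanes, spheres and spherical cylinders. Chen, Kim and Kim [4] settled the case of curves. We know of no classification covering general dimension and codimension.

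In this paper we give such a classification under either of two nondegeneracy conditions, one local and one algebraic. The manifolds that appear are the regular level sets of Jordan algebras of symmetric matrices. Under the local condition, it is enough for the leading term of the error to vanish: the whole error then vanishes with it. We also determine when the guidance potential of [3] can remove the error of the one-step sampler, on any product of a Euclidean space and a compact manifold.

Section 2 computes the energy error. Section 3 states the results, Section 4 applies them to the examples of [3], and Section 5 discusses earlier work and open cases. The proofs are in the appendix.

## 2 The Energy Error of RATTLE

Let $\mathcal M\subset\mathbb R^n$ be a connected smooth submanifold of dimension $d\ge1$ and codimension $m=n-d$. We write $P_x$ and $N_x$ for the orthogonal projections onto the tangent and normal spaces at $x$, and $\mathrm{II}$ for the second fundamental form.

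The mass matrix $M$ is constant throughout. Replacing $q$ by $M^{1/2}q$, we take it to be the identity. The target has density $\pi=e^{-U}$ with respect to the resulting volume measure on $\mathcal M$. Acceptance is decided by $\mathcal H=\frac12|p|^2+U$, while the simulation uses a *guidance potential* $\hat U$. Both potentials are smooth.

Eliminating the Lagrange multipliers, a RATTLE step from $(x,p)$ to $(y,p')$ is a solution of

$$hp=P_x(y-x)+b(x),\qquad hp'=P_y(y-x)-b(y),\tag{1}$$

where $y\in\mathcal M$ and $b=\frac{h^2}2\nabla\hat U$, with the gradient taken along $\mathcal M$. Each pair $(x,y)$ arises from exactly one $p$. In statements about $h\to0$ we use the solution $y$ near $x$, which the implicit function theorem provides.

Squaring (1) gives the energy error $\Delta\mathcal H$ of the step:

$$2h^2\Delta\mathcal H=D(x,y)+w(y)-w(x)-2\langle b(x)+b(y),\,y-x\rangle,\tag{2}$$

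where $w=2h^2U+|b|^2$ and

$$D(x,y)=|N_x(y-x)|^2-|N_y(y-x)|^2.\tag{3}$$

The term $D$ depends only on the manifold. We call $\mathcal M$ *isogonal* if $D$ vanishes on a neighborhood of the diagonal of $\mathcal M\times\mathcal M$. If $\mathcal M$ is analytic, $D$ then vanishes for all pairs. Constrained Metropolis has $b=0$, so its acceptance ratio is $\pi(y)/\pi(x)$ precisely when $D(x,y)=0$.

We will see that the leading term of $D$ is a multiple of the quintic form

$$T(x,v)=\langle \mathrm{II}(v,v),\,\nabla\mathrm{II}(v,v,v)\rangle,\qquad v\in T_x\mathcal M .$$

## 3 Energy-Conserving Manifolds

We first construct a family of isogonal manifolds. We then give conditions under which there are no others, and finally consider guidance potentials.

### 3.1 Jordan Manifolds

Suppose $\mathcal M$ is defined by $m$ polynomials $c_i$ of degree at most two, with quadratic parts $q^TA_iq$ and Jacobian $C$ of full rank. Let $G=CC^T$ be the Gram matrix of their gradients. For $x,y\in\mathcal M$, the vector $\rho=C(x)(y-x)$ has entries $-(y-x)^TA_i(y-x)$, so it is symmetric in $x$ and $y$. Since $N_x=C^TG^{-1}C$, we obtain

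$$D(x,y)=\rho^T\big(G(x)^{-1}-G(y)^{-1}\big)\rho .\tag{4}$$

Thus $D$ vanishes for all pairs if $G$ is constant on $\mathcal M$. Two families have constant, nonsingular $G$.

**Weighted Stiefel manifolds:** These are the sets

$$\{X\in\mathbb F^{r\times N}:\ XX^*=B\},$$

where $\mathbb F$ is $\mathbb R$, $\mathbb C$ or the quaternions, and $B$ is positive definite. For Hermitian $\Lambda$, the gradient of $\operatorname{Re}\operatorname{tr}(\Lambda XX^*)$ is $2\Lambda X$. Its squared norm is the constant $4\operatorname{Re}\operatorname{tr}(\Lambda B\Lambda)$.

**Clifford manifolds:** Let $E_1,\dots,E_k$ be a *Clifford system*, that is, real symmetric matrices with $E_iE_j+E_jE_i=2\delta_{ij}I$, where $k\ge2$. The manifolds are

$$\{q:\ |q|^2=a,\ \ q^TE_iq=\beta_i\ \ (1\le i\le k)\},\qquad |\beta|<a .$$

The gradient of $\lambda_0|q|^2+\sum_i\lambda_iq^TE_iq$ has constant squared norm $4a(\lambda_0^2+|\lambda|^2)+8\lambda_0\,\lambda\cdot\beta$. These are leaves of the Clifford foliations of [15]. They include focal manifolds from [7], many of which are not orbits of any group of rigid motions.

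A *Jordan manifold* is the image under a rigid motion of a product of a Euclidean space with finitely many manifolds from these two families. Finite factors such as $\{q_1^2=1\}$ are allowed, which accounts for linear constraints. By (4), every force-free RATTLE step on a Jordan manifold conserves kinetic energy, for every step size and every choice of multiplier.

### 3.2 Classification

Let $f=(f_1,\dots,f_m)$ be homogeneous polynomials on $\mathbb C^k$. Let $\operatorname{Sing}(f)$ be the set of their common zeros at which the Jacobian has rank less than $m$. We call $f$

- *reduced* if $\dim\operatorname{Sing}(f)<k-m$;
- *normal* if $\dim\operatorname{Sing}(f)<k-m-1$.

We say that $\mathrm{II}$ is reduced at $x$ if the $m$ components of $\mathrm{II}(v,v)$ are reduced on the complexified tangent space. For a hypersurface this means that $\mathrm{II}$ has rank at least two. When $d>m$, a generic $m$-tuple of quadratic forms has $\operatorname{Sing}=\{0\}$ and is therefore reduced. The condition does not depend on the mass matrix, because the components of $\mathrm{II}$ span the same space as the Hessians of the constraints restricted to $T_x\mathcal M$. If $\mathcal M$ lies in a proper affine subspace, one should first replace $\mathbb R^n$ by its affine hull.

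**Theorem 1** (Dichotomy). *Suppose that $\mathrm{II}$ is reduced at every point of $\mathcal M$, or that $\mathcal M$ is analytic and $\mathrm{II}$ is reduced at one point. The following are equivalent.*

*(a) For some $U$, $\hat U$ and $L\ge1$, the energy error of $L$ RATTLE steps is $o(h^3)$ from every initial condition.*

*(b) Every geodesic of $\mathcal M$ has constant curvature as a curve in $\mathbb R^n$.*

*(c) $\mathcal M$ is isogonal.*

*(d) $\mathcal M$ is an open subset of a Jordan manifold.*

*When they hold, the polynomials of degree at most two that vanish on $\mathcal M$ form an $m$-dimensional space, and the inner products of their gradients are constant on $\mathcal M$.*

**Proof:** See Appendix A. □

The main implication is from (b) to (d). Condition (b) says that $T=0$, which is an algebraic relation among the components of $\mathrm{II}$. Reducedness forces the cubic term of the embedding into the ideal that these components generate. This produces quadrics that osculate $\mathcal M$ to unusually high order. Differentiating them along $\mathcal M$ raises the order further, until they are seen to be independent of the base point. Their Gram matrix is then constant, which makes their quadratic parts a Jordan algebra.

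**Corollary 1** (Rejection Rate). *Let $\mathcal M$ be compact and satisfy the hypothesis of Theorem 1. Run Constrained Metropolis in stationarity with a uniform target. Suppose that, for some fixed $\delta>0$, the nearby solution of (1) is submitted to the Metropolis test whenever $|hp|\le\delta$. If $\mathcal M$ is a component of a Jordan manifold, the rejection probability is $O(e^{-c/h^2})$ for some $c>0$. Otherwise it is*

$$\frac{h^3}{24}\,\mathbb E|T(x,p)|+O(h^4),\qquad\text{with }\ \mathbb E|T(x,p)|>0 .$$

Reducedness requires $d>m$. For polynomial constraints, a different argument classifies exact conservation with no restriction on the codimension.

**Theorem 2** (Polynomial Constraints). *Let $\hat c=(\hat c_1,\dots,\hat c_m)$ be a normal tuple of real homogeneous polynomials in $n+1$ variables, of any degrees, and put $c(q)=\hat c(1,q)$. Let $\mathcal M$ be a component of $\{c=0\}$ on which the Jacobian has full rank. Then $\mathcal M$ is isogonal if and only if it is an open subset of a Jordan manifold. In that case every $\hat c_i$ has degree at most two.*

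**Proof:** See Appendix A. □

Normality holds for generic polynomials of given degrees. The proof starts from the fact that $|N_x(y-x)|^2$ is quadratic in $y$. If it is symmetric, it is also quadratic in $x$. This makes the entries of $G^{-1}$ polynomial on the complex zero set, and counting their degrees leaves only constants.

### 3.3 Guidance Potentials

By (2), a well-chosen $\hat U$ might cancel both $D$ and the change in $U$ at one fixed step size. In flat space this happens for Gaussian targets, and gives the preconditioned Crank–Nicolson proposal [5]. Compact factors admit nothing of the kind. The next result needs no nondegeneracy hypothesis.

**Theorem 3** (Guidance). *Let $\mathcal M=\mathbb R^k\times\mathcal M_0$ be an orthogonal product, with $k\ge0$ and $\mathcal M_0$ compact and connected. Fix $h>0$ and a smooth positive probability density $\pi$. There is a guidance potential for which (2) vanishes near the diagonal if and only if*

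*(i) $\mathcal M_0$ is isogonal (or a point), and*

*(ii) $\pi$ is the product of the uniform density on $\mathcal M_0$ and a Gaussian on $\mathbb R^k$ with covariance $\Sigma\succeq h^2I$.*

**Proof:** See Appendix A. □

The right side of (2) is antisymmetric in $x$ and $y$. The theorem therefore describes exactly when the one-step Metropolis test accepts all short moves with probability one. The proof expands (2) to third order along geodesics, and integrates the resulting equation using Bochner's formula.

## 4 Examples

### 4.1 Linearly Constrained Gaussians

An affine subspace is a component of a Jordan manifold. By Theorem 3, the targets that can be sampled on it without one-step energy error are exactly the Gaussians with $\Sigma\succeq h^2I$.

### 4.2 Distributions on Spheres

The sphere is a weighted Stiefel manifold with $r=1$. A non-scalar mass matrix turns it into a non-round ellipsoid, which is not isogonal. By Theorem 3, no guidance potential removes the one-step error for a non-uniform Bingham–von Mises–Fisher target with scalar mass matrix.

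### 4.3 Matrix Factorization

The collaborative filtering model of [3] lives on the product of two real Stiefel manifolds and $\mathbb R^r$, which is a Jordan manifold. With identity mass matrix, Constrained Metropolis there has acceptance ratio $\pi(y)/\pi(x)$ at every step size.

### 4.4 Skeletons

Consider a tree of joints in $\mathbb R^3$ with limb vectors $\ell_e=\mathsf D_eq$ of fixed positive lengths. The limb vectors and the root position $\mathsf Rq$ are linear coordinates, in which the manifold is $\mathbb R^3\times\prod_e\mathbb S^2$. The components of $\mathrm{II}$ span the forms $v_e\cdot v_e$ with $v_e\in\mathbb C^2$. A common zero is singular only if some $v_e=0$. The singular set thus has codimension $m+1$, and $\mathrm{II}$ is reduced.

For a constant mass matrix $M$, the Gram matrix is

$$G_{ef}=4\,\ell_e^TK_{ef}\,\ell_f,\qquad K_{ef}=\mathsf D_eM^{-1}\mathsf D_f^T .$$

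By (4) and Theorem 1, the skeleton is isogonal exactly when $K_{ef}=0$ for $e\ne f$ and each $K_{ee}$ is scalar.

Placing point masses at the joints never achieves this if there are at least two limbs, since limbs sharing a joint have $K_{ef}\neq0$. The choice $M=\mathsf R^T\mathsf R+\sum_e\mathsf D_e^T\mathsf D_e$, a rooted graph Laplacian, always does.

### 4.5 Necessity of the Hypotheses

Any two points of the curve $\{(z,z^5):|z|=1\}\subset\mathbb C^2$ are exchanged by a rigid motion preserving the curve, so it is isogonal. It is defined by three real polynomials with full-rank Jacobian. However, it meets a hyperplane transversally in ten points. By Bézout's theorem it is not part of a regular intersection of three quadrics, so it is not an open subset of a Jordan manifold. Neither classification therefore holds without a nondegeneracy hypothesis.

In fact, every compact connected homogeneous space of a compact Lie group has an isogonal embedding. Give it a normal homogeneous metric and embed it isometrically and equivariantly [13]. An orthonormal basis of the Lie algebra then acts by skew matrices $X_a$ with $P_x=\sum_a(X_ax)(X_ax)^T$. Hence $|P_x(y-x)|^2=\sum_a\langle X_ax,y\rangle^2$, which is symmetric in $x$ and $y$.

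## 5 Discussion

Under either nondegeneracy condition, Jordan manifolds are the only manifolds on which the constraints contribute no energy error. Under the local condition, every other manifold contributes an error of order $h^3$ that no potential can cancel.

The closest earlier result is that of Boas [2]. Theorem 1 extends its case of rank at least two to arbitrary codimension, and uses only the leading Taylor coefficient of the equal-angle condition. Submanifolds whose geodesics have all their Frenet curvatures constant were studied by Ferus and Schirrmacher [8]; condition (b) concerns only the first curvature. Exact conservation laws for discrete motion on rotation groups and Stiefel manifolds go back to Moser and Veselov [14], and we do not claim those examples as new. Our contribution is the converse. Shkeir and Grafke [16] study how much of the Gaussian cancellation survives on high-dimensional spheres. Theorem 3 shows that, for the proposals (1), it cannot survive exactly.

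Two ideas in the proofs come from elsewhere. Recognizing an intersection of quadrics from its osculating quadrics follows Landsberg's generalized Monge system [10], although we prove the version we need. Passing from inner products of gradients to a Jordan algebra follows Mendes and Radeschi [12].

Our results concern the energy error only. The projection may still fail, and a reversibility check may still be needed [11, 17]. We have not treated state-dependent mass matrices, or Theorem 3 with more than one step. The classification of isogonal manifolds with no nondegeneracy hypothesis also remains open.

## References

[1] H. C. Andersen. Rattle: A "velocity" version of the Shake algorithm for molecular dynamics calculations. *J. Comput. Phys.*, 52:24–34, 1983.

[2] H. P. Boas. Spheres and cylinders: a local geometric characterization. *Illinois J. Math.*, 28(1), 1984.

[3] M. A. Brubaker, M. Salzmann, and R. Urtasun. A family of MCMC methods on implicitly defined manifolds. In *AISTATS*, 2012.

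[4] B.-Y. Chen, D.-S. Kim, and Y. H. Kim. New characterizations of W-curves. *Publ. Math. Debrecen*, 69, 2006.

[5] S. L. Cotter, G. O. Roberts, A. M. Stuart, and D. White. MCMC methods for functions: modifying old algorithms to make them faster. *Statist. Sci.*, 28, 2013.

[6] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[7] D. Ferus, H. Karcher, and H.-F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.*, 177, 1981.

[8] D. Ferus and S. Schirrmacher. Submanifolds in Euclidean space with simple geodesics. *Math. Ann.*, 260, 1982.

[9] P. Jordan, J. von Neumann, and E. Wigner. On an algebraic generalization of the quantum mechanical formalism. *Ann. of Math.*, 35, 1934.

[10] J. M. Landsberg. Differential-geometric characterizations of complete intersections. *J. Differential Geom.*, 44, 1996.

[11] T. Lelièvre, M. Rousset, and G. Stoltz. Hybrid Monte Carlo methods for sampling probability measures on submanifolds. *Numer. Math.*, 143, 2019.

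[12] R. Mendes and M. Radeschi. Singular Riemannian foliations and their quadratic basic polynomials. *Transform. Groups*, 25, 2020. arXiv:1611.02067.

[13] J. D. Moore. Equivariant embeddings of Riemannian homogeneous spaces. *Indiana Univ. Math. J.*, 25, 1976.

[14] J. Moser and A. P. Veselov. Discrete versions of some classical integrable systems and factorization of matrix polynomials. *Comm. Math. Phys.*, 139, 1991.

[15] M. Radeschi. Clifford algebras and new singular Riemannian foliations in spheres. *Geom. Funct. Anal.*, 24, 2014.

[16] N. Shkeir and T. Grafke. Optimal scaling and curvature correction for constrained MCMC on spheres. arXiv:2610.17946, 2026.

[17] E. Zappa, M. Holmes-Cerfon, and J. Goodman. Monte Carlo on manifolds: sampling densities and integrating functions. *Comm. Pure Appl. Math.*, 71, 2018.

## A Appendix

We use two standard results.

**Fact A** ([6], Chapter 18). If $f$ is reduced, the ideal $(f)$ is radical, and the points of full Jacobian rank are dense in its zero set. If $f$ is normal, the quotient by $(f)$ is a normal domain. In that case every regular function on the complement of $\operatorname{Sing}(f)$ in the zero set is the restriction of a polynomial.

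(Every component of the zero set has dimension at least $k-m$, so it contains points of full rank and has dimension exactly $k-m$. The quotient is thus a complete intersection, hence Cohen–Macaulay, and Serre's criteria apply.)

**Fact B** ([9]; see the proof of Theorem B in [12]). Let $\mathcal J$ be a linear space of real symmetric matrices that contains $I$ and is closed under $(A,A')\mapsto AA'+A'A$. Then $\mathcal J$ is an orthogonal block direct sum of spaces of two kinds: all Hermitian $r\times r$ matrices over $\mathbb F$, acting on $\mathbb F^{r\times N}$ by left multiplication; and the span of $I$ and a Clifford system.

**Lemma 1.** *We have $D(x,\exp_xv)=-\frac16T(x,v)+O(|v|^6)$. For any $U$, $\hat U$ and $L$, the coefficient of $h^3$ in the energy error of $L$ steps from $(x,p)$ is a polynomial in $p$ whose part of degree five is $-\frac L{12}T(x,p)$.*

*Proof.* Let $\gamma$ be a geodesic with $\gamma(0)=x$ and $\gamma'(0)=v$, and put $K=|\gamma''|^2$. Then $\gamma''=\mathrm{II}(\gamma',\gamma')$, the normal part of $\gamma'''$ is $\nabla\mathrm{II}(\gamma',\gamma',\gamma')$, and

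$$K'=2T(\gamma,\gamma').\tag{5}$$

For $y=\gamma(s)$ we have

$$N_x(y-x)=\tfrac{s^2}2\,\mathrm{II}(v,v)+\tfrac{s^3}6\,\nabla\mathrm{II}(v,v,v)+O(s^4).\tag{6}$$

Squaring this, and doing the same from the other endpoint, gives

$$|N_x(y-x)|^2=\tfrac{s^4}4K(0)+\tfrac{s^5}{12}K'(0)+O(s^6),$$
$$|N_y(y-x)|^2=\tfrac{s^4}4K(s)-\tfrac{s^5}{12}K'(s)+O(s^6).$$

The difference is $-\frac{s^5}{12}K'(0)+O(s^6)$, which proves the first claim.

In the variables $u=hp$ and $\varepsilon=h^2$, equations (1) define a smooth map near $u=0$, $\varepsilon=0$. So for $L$ steps we have $h^2\Delta\mathcal H=\mathcal E(x,hp,h^2)$ with $\mathcal E$ smooth. A Taylor term of degree five in $u$ contributes to the coefficient of $h^3$ in $\Delta\mathcal H$ only if it does not involve $\varepsilon$. At $\varepsilon=0$, the iterates satisfy $x_j=x+O(|u|)$ and $u_j=u+O(|u|^2)$. Therefore

$$\mathcal E(x,u,0)=\tfrac12\sum_{j=0}^{L-1}D(x_j,x_{j+1})=-\tfrac L{12}T(x,u)+O(|u|^6).\qquad\square$$

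**Lemma 2.** *Let $f$ be a reduced tuple of real quadratic forms. Let $\mathfrak a$ be the ideal they generate, and let $\mathcal S$ be the real span of the products $f_af_b$.*

*(i) If $\sum g_af_a=0$, then every $g_a$ lies in $\mathfrak a$.*

*(ii) If $\sum g_{ab}f_af_b=0$, with $g_{ab}=g_{ba}$ of degree at most one, then every $g_{ab}$ is zero.*

*(iii) A quartic form whose first partial derivatives lie in $\mathfrak a$ belongs to $\mathcal S$.*

*(iv) A quintic form whose first partial derivatives lie in $\mathcal S$ is zero.*

*Proof.* Let $Z$ be the complex zero set. By Fact A, a real polynomial that vanishes at the full-rank points of $Z$ lies in $\mathfrak a$. Also, $\mathfrak a$ contains no nonzero polynomial of degree less than two.

On $Z$, the differential of $\sum g_af_a$ is $\sum g_a\,df_a$. If this vanishes on $Z$, then each $g_a$ vanishes at the full-rank points, and so lies in $\mathfrak a$. This gives (i).

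In (iii), Euler's identity writes the quartic as $\sum g_af_a$ with $g_a$ quadratic forms. Its differential vanishes on $Z$, so each $g_a$ is a linear combination of the $f_b$.

On $Z$, the Hessian of $\sum g_{ab}f_af_b$ is $2\sum g_{ab}\,df_a\otimes df_b$. If this vanishes on $Z$, then each $g_{ab}$ lies in $\mathfrak a$. This gives (ii).

In (iv), Euler's identity writes the quintic as $\sum g_{ab}f_af_b$ with $g_{ab}=g_{ba}$ linear. Its second derivatives lie in $\mathfrak a$, so its Hessian vanishes on $Z$, and all $g_{ab}$ are zero. □

**Lemma 3.** *Let $W$ be the space of polynomials of degree at most two vanishing on $\mathcal M$. Suppose that $W$ contains no nonzero affine function, and has a basis $c_1,\dots,c_m$ whose Gram matrix $G$ is constant and nonsingular on $\mathcal M$. Then $\{c_1=\dots=c_m=0\}$ is a Jordan manifold, and $\mathcal M$ is open in it.*

*Proof.* Write the elements of $W$ as $c=q^TAq+2a\cdot q+e$, and let $\mathcal J$ be the space of the symmetric matrices $A$ that occur. An element of $W+\mathbb R$ is determined by its quadratic part, up to a constant. For $c,c'\in W$, the polynomial

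$$\tfrac14\nabla c\cdot\nabla c'=(Aq+a)\cdot(A'q+a')$$

is constant on $\mathcal M$, so it lies in $W+\mathbb R$. Hence $AA'+A'A\in\mathcal J$.

Let $\Pi$ be the orthogonal projection onto the range of $\sum_iA_i^2$. It is a polynomial in that matrix with no constant term. So $\Pi\in\mathcal J$, and $\Pi A=A$ for all $A\in\mathcal J$. After a translation, the element of $W$ with quadratic part $\Pi$ is $c_0=|\Pi q|^2+2a_0\cdot q+e_0$, with $\Pi a_0=0$. For any $c\in W$,

$$\tfrac14\nabla c_0\cdot\nabla c=q^TAq+(\Pi a)\cdot q+a_0\cdot a .$$

This has the same quadratic part as $c$. Hence $\Pi a=2a$, and so $a=0$.

The zero set of $W$ is therefore the product of $\ker\Pi$ with a level set of the forms $q^TAq$, $A\in\mathcal J$, on the range of $\Pi$. By Fact B, this level set is a product of sets of the two types in Section 3.1. Nonsingularity of $G$ gives $B\succ0$ and $|\beta|<a$ for the respective factors. The product has dimension $d$, so $\mathcal M$ is open in it. □

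### Proof of Theorem 1 (Dichotomy)

Equation (4) shows that (d) implies (c). Taking $U=\hat U=0$ shows that (c) implies (a). By Lemma 1, (a) implies $T\equiv0$, which is equivalent to (b) by (5). It remains to deduce (d) and the final assertion from $T\equiv0$. Assume first that $\mathrm{II}$ is reduced everywhere.

*Step 1: the cubic term.* Fix $x\in\mathcal M$ and use coordinates $(u,z)$, tangent and normal, centered at $x$. Put $f(u)=\mathrm{II}(u,u)$, and let $\mathfrak a$ and $\mathcal S$ be as in Lemma 2. By (6) and $P_x(\exp_xv-x)=v+O(|v|^3)$, the manifold is locally the graph

$$z=\tfrac12f(u)+\varphi(u)+O(|u|^4),\qquad\varphi(u)=\tfrac16\nabla\mathrm{II}(u,u,u).$$

Since $T=0$, we have $\sum_af_a\varphi_a=0$. By Lemma 2(i), every $\varphi_a$ lies in $\mathfrak a$.

*Step 2: osculating quadrics.* Let $W_x^k$ be the space of polynomials of degree at most two on $\mathbb R^n$ whose restriction to $\mathcal M$ is $O(|u|^k)$ at $x$. For $Q\in W_x^k$, let $\sigma_k(Q)$ be the Taylor term of degree $k$ of that restriction. It is a form on $T_x\mathcal M$, independent of the choice of coordinates.

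Substituting the graph shows that $W_x^3$ consists of the polynomials

$$Q=\lambda\cdot\big(z-\tfrac12f(u)\big)+\Theta(u,z)+\Gamma(z),\tag{7}$$

with $\lambda$ a normal vector, $\Theta$ bilinear and $\Gamma$ quadratic. For these,

$$\sigma_3(Q)=\lambda\cdot\varphi(u)+\tfrac12\Theta(u,f(u))\in\mathfrak a .\tag{8}$$

The map $\Theta\mapsto\Theta(u,f(u))$ is onto the cubic forms in $\mathfrak a$, and it is injective by Lemma 2(i). So the condition $\sigma_3(Q)=0$ determines $\Theta$ uniquely and linearly from $\lambda$, and leaves $\lambda$ and $\Gamma$ free. Thus $\dim W_x^4=m+m(m+1)/2$ for every $x$. The spaces $W_x^4$ are the kernels of a smooth bundle map of constant rank, so they form a smooth vector bundle.

*Step 3: differentiation.* Let $x\mapsto Q_x\in W_x^k$ be smooth, and let $\partial_vQ$ be its derivative in a direction $v\in T_x\mathcal M$, taken in the fixed space of polynomials. Then

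$$\partial_vQ\in W_x^{k-1},\qquad\sigma_{k-1}(\partial_vQ)=-v\cdot\nabla_u\,\sigma_k(Q_x).\tag{9}$$

To see this, use Taylor's formula in a chart of $\mathcal M$ to write $Q_\xi(\eta)=\sum_{|\alpha|=k}a_\alpha(\xi,\eta)(\eta-\xi)^\alpha$, with smooth $a_\alpha$. Differentiating in $\xi$ at fixed $\eta$ gives (9).

Every $Q\in W_x^4$ extends to a local section. By (8) and (9), the partial derivatives of $\sigma_4(Q)$ lie in $\mathfrak a$. Lemma 2(iii) then gives

$$\sigma_4(W_x^4)\subset\mathcal S .\tag{10}$$

On the other hand, $\sigma_4(\Gamma(z))=\frac14\Gamma(f)$, and $\Gamma\mapsto\Gamma(f)$ is a bijection onto $\mathcal S$ by Lemma 2(ii). So the condition $\sigma_4(Q)=0$ determines $\Gamma$ uniquely from $\lambda$. The spaces $W_x^5$ therefore form a smooth bundle of rank $m$. The map $Q\mapsto\lambda=\nabla Q(x)$ is an isomorphism from $W_x^5$ onto the normal space.

Now let $Q$ be a local section of $W^5$. By (9) and (10), the partial derivatives of $\sigma_5(Q_x)$ lie in $\mathcal S$. Lemma 2(iv) gives $\sigma_5(Q_x)=0$. Applying (9) again, $\sigma_4(\partial_vQ)=0$, which means that $\partial_vQ\in W_x^5$.

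The bundle $W^5$ is thus preserved by differentiation. Since $\mathcal M$ is connected, $W_x^5$ is a fixed space $W$. Its elements vanish at every point of $\mathcal M$, and every polynomial of degree at most two vanishing on $\mathcal M$ belongs to it. A nonzero element has $\lambda\ne0$. The $f_a$ are linearly independent, so by (7) such an element is not affine.

*Step 4: the Gram matrix.* Take a basis of $W$ as the constraints. Their Jacobian $C$ has full rank on $\mathcal M$, so (4) applies. In the coordinates of Step 1, $\rho=\frac12C(x)f(u)+O(|u|^3)$. The term of degree five in $D$ is therefore

$$-\tfrac14\,f(u)^TC(x)^T\big(\partial_uG^{-1}\big)\,C(x)f(u).$$

It vanishes by Lemma 1. The entries of $\partial_uG^{-1}$ are linear in $u$, and $C(x)$ is invertible on the normal space. Lemma 2(ii) gives $\partial_uG^{-1}=0$. Hence $G$ is constant, and Lemma 3 yields (d).

*The analytic case.* The dimension of a cone is upper semicontinuous in the coefficients of its homogeneous equations. So if $\mathrm{II}$ is reduced at one point, it is reduced on a connected open neighborhood. Apply the argument above to that neighborhood. By analytic continuation, the elements of $W$ vanish on all of $\mathcal M$, and $G$ is constant there. Lemma 3 applies again. □

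### Proof of Corollary 1 (Rejection Rate)

We may decrease $\delta$. The event $|hp|>\delta$ has probability $O(e^{-c/h^2})$. Outside this event, $\Delta\mathcal H=0$ on a Jordan manifold. In general, Lemma 1 and compactness give

$$\Delta\mathcal H=-\tfrac{h^3}{12}T(x,p)+O(h^4|p|^6)$$

there, uniformly in $x$. The conditional rejection probability is $(1-e^{-\Delta\mathcal H})_+=(\Delta\mathcal H)_++O(\Delta\mathcal H^2)$. Since $T$ is odd in $p$, we have $\mathbb E(-T)_+=\frac12\mathbb E|T|$, which gives the expansion.

If $\mathbb E|T|=0$, then $T\equiv0$. By Theorem 1, $\mathcal M$ is then open in a Jordan manifold. Being compact and connected, it is a component. □

### Proof of Theorem 2 (Polynomial Constraints)

Sufficiency follows from (4). Suppose $\mathcal M$ is isogonal. It is analytic, so $D$ vanishes for all pairs.

Restrict to the subspace cut out by the linear constraints. This changes neither the zero set nor its singular set, so we may assume that every degree $d_i=\deg\hat c_i$ is at least two. If no constraints remain, there is nothing to prove.

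Let $Z\subset\mathbb C^{n+1}$ be the zero set of $\hat c$, and write $\hat x=(1,x)$. By Fact A, $Z$ is irreducible of dimension $d+1$, with prime ideal $(\hat c)$. The real cone $\{t\hat x:t>0,\ x\in\mathcal M\}$ has dimension $d+1$, so it is Zariski dense in $Z$. Consequently no nonzero affine function vanishes on $\mathcal M$. Likewise, the quadratic forms vanishing at all $\hat x$ are the linear combinations of those $\hat c_k$ with $d_k=2$. Call this space $I_2$.

For $z\in Z$, let $\ell_i(z)$ be the differential of $\hat c_i$ at $z$, a linear form on $\mathbb C^{n+1}$. By Euler's identity, $\ell_i(z)$ vanishes at $z$, and $\ell_i(\hat x)$ takes the value $\nabla c_i(x)\cdot(y-x)$ at $\hat y$. The quadratic form

$$\mathcal N_x=\sum_{i,j}G^{-1}(x)_{ij}\,\ell_i(\hat x)\,\ell_j(\hat x)$$

therefore satisfies $\mathcal N_x(\hat y)=|N_x(y-x)|^2$. Isogonality says that $\mathcal N_x(\hat y)=\mathcal N_y(\hat x)$ for $x,y\in\mathcal M$.

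Evaluations at points $\hat y$ span the dual of the space of quadratic forms modulo $I_2$. So there are finitely many $y_a\in\mathcal M$ and quadratic forms $S_a$ such that every quadratic form $Q$ is congruent to $\sum_aQ(\hat y_a)S_a$ modulo $I_2$. Apply this to $Q=\mathcal N_x$ and use the symmetry. We find that the linear system

$$\sum_{i,j}g_{ij}\,\ell_i(z)\ell_j(z)-\sum_{d_k=2}\mu_k\,\hat c_k=\sum_a\mathcal N_{y_a}(z)\,S_a,\tag{11}$$

in the unknowns $g_{ij}=g_{ji}$ and $\mu_k$, has a solution at $z=\hat x$ with $g=G^{-1}(x)$. Its coefficients are polynomials in $z$, and its right side is homogeneous of degree two in $z$. So it also has a solution at $z=t\hat x$, with

$$g_{ij}=t^{\,4-d_i-d_j}\,G^{-1}(x)_{ij}.\tag{12}$$

At each $z\in Z\setminus\operatorname{Sing}(\hat c)$, the left side of (11) is injective in $(g,\mu)$. Indeed, suppose it is the zero quadratic form. Its differential at the point $z$ is $-\sum_k\mu_k\ell_k(z)$. The $\ell_i(z)$ are independent, so $\mu=0$, and then $g=0$.

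Solvability of (11) on $Z\setminus\operatorname{Sing}(\hat c)$ is thus the vanishing of the relevant minors of the augmented matrix. These vanish on a Zariski dense set, hence everywhere. By Cramer's rule, the unique solution is a regular function there. By Fact A, each $g_{ij}$ is the restriction of a polynomial.

In particular, $g_{ii}(t\hat x)$ stays bounded as $t\to0$. Since $G^{-1}(x)_{ii}>0$, equation (12) forces $d_i=2$ for every $i$. Letting $t\to0$ in (12) now gives $G^{-1}(x)=g(0)$ for all $x$. So $G$ is constant, and Lemma 3 completes the proof. □

### Proof of Theorem 3 (Guidance)

Suppose (2) vanishes near the diagonal.

*Step 1: expansion.* Let $\gamma$ be a geodesic with initial velocity $v$, and take $x=\gamma(0)$ and $y=\gamma(s)$. Put

$$g(s)=\langle b(\gamma(s)),\gamma'(s)\rangle,\qquad\kappa=\langle\mathrm{II}(v,b),\mathrm{II}(v,v)\rangle .$$

Differentiating $\langle b,\gamma''\rangle=0$ gives $\langle b,\gamma'''\rangle=-\kappa$ at $s=0$. Since $D=O(s^5)$, expanding $y-x$ at each endpoint turns (2) into

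$$w(y)-w(x)-2s\big(g(0)+g(s)\big)+\tfrac23s^3\kappa=O(s^4).$$

The terms of order $s$ give $\nabla w=4b$. Hence $w(y)-w(x)=4\int_0^sg$, and the terms of order $s^3$ give

$$g''(0)=2\kappa .\tag{13}$$

*Step 2: the compact factor.* Restrict to a slice $\{u\}\times\mathcal M_0$ with $u\in\mathbb R^k$. In this step, $b$ denotes the component tangent to the slice. It is one quarter of the gradient of $w$ on the slice, and (13) holds along geodesics of the slice.

Draw $x$ uniformly from the slice and $v$ from the standard Gaussian on its tangent space. This law is invariant under the geodesic flow, so $(gg')'$ has mean zero. By (13),

$$\mathbb E\big[(g')^2+2g\kappa\big]=0 .\tag{14}$$

Here $g'=\langle\nabla_vb,v\rangle$, and $\nabla b$ is symmetric. The Gaussian fourth-moment formula gives

$$\mathbb E_v(g')^2=(\operatorname{div}b)^2+2|\nabla b|^2,$$
$$\mathbb E_v\,g\kappa=\langle\operatorname{tr}\mathrm{II},\mathrm{II}(b,b)\rangle+2|\mathrm{II}(b,\cdot)|^2=\operatorname{Ric}(b,b)+3|\mathrm{II}(b,\cdot)|^2,$$

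where the last equality is the Gauss equation. For a gradient field, Bochner's formula states that $\int\big(|\nabla b|^2+\operatorname{Ric}(b,b)\big)=\int(\operatorname{div}b)^2$. So (14) becomes

$$\int_{\mathcal M_0}\Big(3(\operatorname{div}b)^2+6\,|\mathrm{II}(b,\cdot)|^2\Big)=0 .$$

Thus $w$ is harmonic on the slice, and hence constant on it. Then $b$ has no component along the slice, and (2) gives $D=0$ for nearby pairs in $\mathcal M_0$. This proves (i).

*Step 3: the flat factor.* We now know that $w$ and $b=\frac14\nabla w$ depend only on $u\in\mathbb R^k$. Along straight lines in $\mathbb R^k$ we have $\kappa=0$, so (13) shows that $w$ is a polynomial of degree at most two. Write $b=Bu+a$ with $B$ symmetric. Then $U=(w-|b|^2)/2h^2$ is also a polynomial in $u$ of degree at most two, with Hessian

$$h^{-2}(2B-B^2)=h^{-2}\big(I-(I-B)^2\big)\preceq h^{-2}I .$$

Since $\pi$ is integrable, this Hessian is positive definite. This proves (ii).

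*Step 4: the converse.* Assume (i) and (ii), and center the Gaussian at zero. Put

$$B=I-(I-h^2\Sigma^{-1})^{1/2},\qquad\hat U=h^{-2}u^TBu .$$

Then $b=Bu$ and $w=2u^TBu$ up to a constant. Hence $w(y)-w(x)=2\langle b(x)+b(y),y-x\rangle$, and the right side of (2) reduces to $D(x,y)$. This vanishes near the diagonal by (i). □
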